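# The Price of Descent: Gradient Descent with Armijo Steps Can Be Exponentially Slower than with a Nonmonotone Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonmonotone line searches often outperform monotone ones, yet the standard worst-case analyses give both the same complexity. We show that for gradient descent the two can be exponentially far apart. Let $f$ be smooth, convex and $G$-Lipschitz, with a minimizer within distance $D$ of the starting point. Armijo's test relaxed by a constant slack, which is Nesterov's universal rule, reaches accuracy $\varepsilon$ in $O((GD/\varepsilon)^2)$ iterations. For every fixed Armijo constant and all large $GD/\varepsilon$, we construct such a function on which *every* step-size sequence passing the unrelaxed test needs $\exp((GD/\varepsilon)^{1/8})$ iterations. The function is high-dimensional and its smoothness constant is exponentially large. The step sizes may be chosen with full knowledge of it.

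For convex functions with $\nu$-Hölder gradient, the construction gives the lower bound $\varepsilon^{-1/(2\nu)+o(1)}$, against the nonmonotone rate $\varepsilon^{-2/(1+\nu)}$. For star-convex functions we prove the lower bound $\Omega(\varepsilon^{-1/\nu})$, which Armijo's rule with constant $1/2$ attains. This last lower bound also holds for the Zhang–Hager line search with any fixed averaging parameter below one.

## 1 Introduction

A line search for gradient descent (GD) is called monotone if it enforces the sufficient decrease condition of Armijo (1966). Nonmonotone line searches (Grippo et al., 1986; Zhang & Hager, 2004) add a slack to this condition, so that the loss may go up.

Galli et al. (2026) compare the two families on neural networks. Their monotone search enters ever sharper regions with ever smaller steps, while their nonmonotone search keeps its steps large. They prove that a positive slack gives a lower bound on the step size even when the gradient is only Hölder continuous. They also note that no rigorous bound shows nonmonotone line searches to be faster.

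A comparison with one backtracking procedure would not settle this. Well-chosen step sizes alone can accelerate GD (Altschuler & Parrilo, 2025), so a cleverer monotone search might avoid the sharp regions. We therefore ask:

*Q: Can the Armijo condition itself make GD slow, however the step sizes are chosen, on problems that a nonmonotone line search solves quickly?*

It can, even on convex problems. Throughout, the Armijo constant $c\in(0,1)$ is fixed and the dimension is unrestricted. Our contributions are the following.

- **An exponential separation.** For every $\gamma<1/2$ we construct smooth convex Lipschitz problems with condition number $LD^2/\varepsilon\le\kappa$ on which every Armijo step-size sequence needs $\kappa^\gamma$ iterations. A line search with constant slack solves them in $\operatorname{polylog}\kappa$ iterations (Theorem 2.3).
- **Armijo steps are not Hölder-aware.** On convex functions with $\nu$-Hölder gradient, their complexity exponent is at least $1/(2\nu)$. The exponent with constant slack is at most $2/(1+\nu)$. The gap is positive for $\nu<1/3$ and unbounded as $\nu\to0$ (Corollary 2.4).
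- **A tight bound beyond convexity.** On star-convex functions the exponent is at least $1/\nu$, with equality for $c\le1/2$. This gives a separation for every $\nu\in(0,1)$. The lower bound extends to the Zhang–Hager rule with fixed parameters, which is the rule used by Galli et al. (Theorem 2.5).

## 2 Monotone Steps and What They Cost

An *instance* consists of a function $f\in C^1(\mathbb R^n)$, a minimizer $w^*$ with value $f^*$, a starting point $w_0$ with $\|w_0-w^*\|\le D$, and an accuracy $\varepsilon>0$. It is *star-convex* if $f(w)-f^*\le\langle\nabla f(w),w-w^*\rangle$ for all $w$. Convex instances are star-convex.

Let $G$, $L$ and $M_\nu$ be a Lipschitz constant of $f$, a Lipschitz constant of $\nabla f$ and a $\nu$-Hölder constant of $\nabla f$. We use the scale-free ratios
$$\chi=\frac{GD}{\varepsilon},\qquad \kappa=\frac{LD^2}{\varepsilon},\qquad \rho_\nu=\frac{M_\nu D^{1+\nu}}{\varepsilon}.$$
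Since $\min\{Lt,2G\}\le (Lt)^\nu(2G)^{1-\nu}$, one can always take
$$\rho_\nu\le\kappa^\nu(2\chi)^{1-\nu},\qquad \nu\in[0,1].\tag{1}$$

**Definition 2.1.** A *run* is a sequence $w_{k+1}=w_k-\eta_kg_k$ with $g_k=\nabla f(w_k)$ and arbitrary $\eta_k\ge0$. It *solves* the instance at iteration $k$ if $f(w_k)-f^*\le\varepsilon$. The line search condition with slack $\zeta_k\ge0$ is
$$f(w_{k+1})\le f(w_k)-c\,\eta_k\|g_k\|^2+\zeta_k.\tag{2}$$
An *Armijo run* is a run that satisfies (2) with $\zeta_k=0$ for all $k$.

Backtracking, Goldstein, Wolfe and monotone equality line searches all produce Armijo runs. So does any randomized or look-ahead rule whose accepted steps pass Armijo's test.

We first record the upper bounds. They are essentially known (Nesterov, 2015; see also Oikonomidis et al., 2024). We state them for the equality line search of Galli et al., recalled in Appendix A.

**Proposition 2.2.** *Run the equality line search with $c=1/2$ on a star-convex instance with $\nu$-Hölder gradient.*

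1. *With $\zeta_k=\varepsilon/2$ and $\nu\in[0,1]$, it solves the instance within $1+8\rho_\nu^{2/(1+\nu)}$ iterations. In particular, $1+32\chi^2$ iterations suffice if $f$ is Lipschitz.*
2. *With $\zeta_k=0$ and $\nu\in(0,1]$, it solves the instance within $1+2(2\rho_\nu)^{1/\nu}$ iterations.*

The bound $1+32\chi^2$ does not involve the sharpness $L$. Our main result shows that no Armijo rule has a comparable guarantee.

**Theorem 2.3 (Exponential Separation).** *Fix $c\in(0,1)$.*

1. *For every $\gamma\in(0,1/2)$ there is $C>0$ with the following property. For all sufficiently large $\kappa$, there is a convex instance with*
$$LD^2/\varepsilon\le\kappa,\qquad GD/\varepsilon\le(\log\kappa)^C,$$
*that no Armijo run solves within $\kappa^\gamma$ iterations.*
2. *For all sufficiently large $\chi$, there is a convex instance with Lipschitz gradient and $GD/\varepsilon\le\chi$ that no Armijo run solves within $\exp(\chi^{1/8})$ iterations.*

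The instance is fixed before the step sizes are chosen. Only accepted steps are counted.

**Corollary 2.4.** *Fix $c\in(0,1)$, $\nu\in(0,1]$ and $0<a<1/(2\nu)$. For all sufficiently large $\rho$, there is a convex instance with $\rho_\nu\le\rho$ that no Armijo run solves within $\rho^a$ iterations.*

### 2.1 Other Line Searches

The Zhang–Hager rule uses $\zeta_k=R_k-f(w_k)$, where
$$R_0=f(w_0),\qquad R_{k+1}=\xi_kR_k+(1-\xi_k)f(w_{k+1}),\qquad 0\le\xi_k\le\xi<1.$$
The choice $\xi=0$ is Armijo's rule. Condition (2) gives $R_k\ge f(w_k)\ge f^*$ and $R_k-R_{k+1}\ge c(1-\xi)\eta_k\|g_k\|^2$. Hence, with $b=c(1-\xi)$,
$$\sum_k\eta_k\|g_k\|^2\le\frac{f(w_0)-f^*}{b}.\tag{3}$$

**Theorem 2.5.** *There is an absolute constant $C$ with the following property. For all $b\in(0,1]$ and $\kappa\ge C$, there is a star-convex instance with $LD^2/\varepsilon\le\kappa$ and $GD/\varepsilon\le C/b$ on which every run satisfying (3) needs at least $b\kappa/C$ iterations.*

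*Consequently, for fixed $\nu\in(0,1]$, $c$ and $\xi$, Armijo and Zhang–Hager runs need $\Omega(\rho_\nu^{1/\nu})$ iterations in the worst case over star-convex instances.*

For fixed $b$, the constant-slack search solves these instances in $O(1)$ iterations. The table collects the bounds.

| Class | Every Armijo run | Constant slack |
|---|---|---|
| convex, smooth, Lipschitz | $\ge\exp(\chi^{1/8})$ | $O(\chi^2)$ |
| convex, $\nu$-Hölder gradient | $\ge\rho_\nu^{1/(2\nu)-o(1)}$ | $O(\rho_\nu^{2/(1+\nu)})$ |
| star-convex, $\nu$-Hölder gradient | $\Omega(\rho_\nu^{1/\nu})$ | $O(\rho_\nu^{2/(1+\nu)})$ |

All proofs are in Appendix B.

## 3 The Hard Function and its Characteristics

The function behind Theorem 2.3 is a tree of obstacles at $J+1$ scales. It combines three mechanisms.

- **Walls.** Each obstacle has a clock coordinate and several coordinates that travel towards staggered steep walls. An Armijo step cannot overshoot a wall by much, so an active obstacle forces short steps.
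- **Gates.** A convex piecewise linear function of a clock is the maximum of its affine pieces. We attach a separate, smaller obstacle to each piece. A step that advances the clock therefore lands on untouched obstacles.
- **Freezing.** An untouched obstacle is switched off while the iterate is high on a wall. The descent from the wall cannot pay for skipping it.

The iteration counts multiply across scales. The Lipschitz constant stays polynomial in $J$, because the active obstacles at each scale have total weight at most one.

### 3.1 Parameters and Coordinates

Fix integers $r\ge3$ and $J\ge\max\{8,r\}$, and set
$$Q=J^{r+1},\quad q=J^{r-2},\quad W=Q^r,\quad S=2J^2,\quad B=\frac{3J^2\sqrt W}{c}.$$
For $0\le j\le J$ let
$$\tau_j=20WB^2Q^{2(J-j)},\qquad\lambda_j=J+1-j.$$

**Cells.** For $0\le h<i\le J$ let
$$n_{hi}=Q^{i-h-1},\qquad\ell_{hi}=\tau_h/n_{hi},\qquad\alpha_{hi}=1/(Jn_{hi}).$$
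A *shift* $\omega\in\{1,\dots,S\}$ defines the breakpoints $e_m=(m-1+\omega/S)\ell_{hi}$ for $1\le m\le n_{hi}$. Put $e_0=-\infty$ and $e_{n_{hi}+1}=+\infty$. For $0\le\iota\le n_{hi}$, define the *cell* $I^{hi}_{\omega\iota}=[e_\iota,e_{\iota+1}]$ and
$$T^{hi}_{\omega\iota}(s)=\alpha_{hi}\sum_{m=\iota+1}^{n_{hi}}(e_m-s),\qquad P^{hi}_\omega=\max_\iota T^{hi}_{\omega\iota},\qquad P^{hi}=\frac1S\sum_\omega P^{hi}_\omega .$$
All these functions have slopes in $[-1/J,0]$. Moreover,
$$0\le P^{hi}_\omega(s)\le\tau_h/J\ \ (s\ge0),\qquad T^{hi}_{\omega\iota}(s)-P^{hi}_\omega(s)\le-\alpha_{hi}\operatorname{dist}(s,I^{hi}_{\omega\iota}),\tag{4}$$
and $T^{hi}_{\omega\iota}=P^{hi}_\omega$ on $I^{hi}_{\omega\iota}$. We average over shifts so that no clock can sit near a breakpoint for most of them.

**Nodes.** The root $\emptyset$ has level $0$. A node $v$ of level $j<J$ has the children $(v,\omega,\iota)$, where $\omega$ is a shift and $\iota=(\iota_0,\dots,\iota_j)$ with $0\le\iota_h\le n_{h,j+1}$. We write $v_h$ for the ancestor of $v$ at level $h$, so $v_j=v$. The *weight* of $v$ is $p_v=S^{-j}$.

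**Coordinates.** Each node $v$ has a clock $s_v$ and coordinates $u_{v,1},\dots,u_{v,W}$. We use the Euclidean norm
$$\|x\|^2=\sum_vp_v\Big(s_v^2+\frac1W\sum_mu_{v,m}^2\Big),$$
and take all gradients with respect to its inner product. A rescaling of the coordinates identifies this space with a standard $\mathbb R^n$.

Let $\bar u_{j,m}=m\tau_j/W$. Let $\Omega$ be the set where $|u_{v,m}|\le\bar u_{j,m}$ for every $j$, every $v$ of level $j$ and every $m$. Write $d(x)=\operatorname{dist}(x,\Omega)$.

### 3.2 The Function

Put $\beta_0=-\tau_0/8$ and $\beta_j=\tau_j$ for $j\ge1$. For $v$ of level $j$, define recursively from the leaves
$$\Pi_v=\sum_{h<j}\ \sum_{i>j}P^{hi}(s_{v_h}),\qquad K_v=\max\{\lambda_jd+\Pi_v,\ H_v\},$$
$$H_v=\beta_j+(\tau_j-s_v)_++\frac1W\sum_m(\bar u_{j,m}-u_{v,m})+\frac1S\sum_\omega\max_\iota\Big[\sum_{h\le j}T^{h,j+1}_{\omega\iota_h}(s_{v_h})+K_{(v,\omega,\iota)}\Big].$$
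The last term is absent for $j=J$. Finally, let
$$\varphi=K_\emptyset+Bd,\qquad f(x)=\min_z\Big\{\varphi(z)+\tfrac12\|x-z\|^2\Big\},\qquad w_0=0,\qquad\varepsilon=\tau_0/4 .$$
The function $\varphi$ is built from sums and maxima of convex functions. Its Moreau envelope $f$ is therefore convex and $1$-smooth.

**Proposition 3.1.** *This instance satisfies*
$$\frac{GD}\varepsilon\le\frac{36}{c}J^{2+r(r+1)/2},\qquad\frac{LD^2}\varepsilon\le\frac{1440}{c^2}J^{4+2(r+1)(J+r)},$$
*and no Armijo run solves it within $J^{(r-2)(J-r)}$ iterations.*

## 4 Related Works

Grapiglia & Sachs (2017) show that a broad family of nonmonotone rules retains the worst-case bounds of monotone ones. Galli et al. (2026) point out that Nesterov's universal method is a nonmonotone line search, and this observation suggested the comparison made here.

Particular descent methods are known to fail on nonsmooth convex functions. Wolfe (1975) gives an example for exact line search, and Asl & Overton (2020) analyze such failures for Armijo–Wolfe steps. As in the latter work, we use that sufficient decrease damps oscillations across a kink. Our instances are smooth, and they defeat every admissible step-size sequence. For nonconvex functions, slow examples were given by Cartis et al. (2010) and Jarre (2013).

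Recent lower bounds for GD on smooth convex functions (Ma & Chen, 2026; Jeong & Hong, 2026) concern predetermined schedules and build the function from the schedule. Adaptive and random step sizes beat the optimal predetermined rate (Divilkovskiy, 2026; Grimmer et al., 2026). Oracle lower bounds cannot give Theorem 2.3 either, since $O(\chi^2)$ gradient evaluations suffice on its instances.

Two of our tools are classical. Hiding untouched coordinates in inactive pieces of a maximum goes back to Nemirovski & Yudin (1983). Smoothing a hard instance by infimal convolution appears in Guzmán & Nemirovski (2015).

## 5 Conclusion

On smooth convex Lipschitz problems, a constant slack makes the iteration count of GD independent of the sharpness. No choice of Armijo steps achieves this, and the resulting gap can be exponential. Theorem 2.5 adds that the form of the slack matters: a Zhang–Hager average with fixed parameters does not give the universal rate on star-convex problems.

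The results have limitations. The instances are high-dimensional worst cases, and we make no claim about particular neural networks. The proofs use sufficient decrease, so they do not cover rules that only require $f(w_{k+1})\le f(w_k)$. They also use that the direction is the gradient. With other directions, line search methods can attain the optimal nonsmooth rate (Drori & Taylor, 2020). We do not determine the exact exponent in the convex case, nor whether Theorem 2.3 extends to the Zhang–Hager rule.

## A Algorithm

**Equality line search** (Galli et al., 2026). At an iterate with $g_k\ne0$, start from any $\eta>0$.

1. If $\eta$ violates (2), halve it until (2) holds.
2. Otherwise, double it as long as the doubled value satisfies (2).

The search terminates because $f$ is differentiable and bounded below. It returns $\eta_k$ such that $\eta_k$ satisfies (2) and $2\eta_k$ does not.

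## B Mathematical Details and Proofs

Section B.1 proves the upper bounds. Sections B.2–B.5 analyze Armijo runs on the function of Section 3, and B.6 deduces Theorem 2.3. Section B.7 treats the star-convex case. The *duration* of a set of steps is the sum of their step sizes.

### B.1 Proof of Proposition 2.2

Let $\zeta\in\{0,\varepsilon/2\}$ be the slack, and suppose that $w_0,\dots,w_N$ all have gap above $\varepsilon$. For $k<N$, star-convexity and (2) with $c=1/2$ give
$$\|w_{k+1}-w^*\|^2\le\|w_k-w^*\|^2-2\eta_k\big(f(w_{k+1})-f^*-\zeta\big)\le\|w_k-w^*\|^2-\varepsilon\eta_k .$$
Thus $\sum_{k<N}\eta_k\le D^2/\varepsilon$. The iterates stay within distance $D$ of $w^*$, so $\|g_k\|\ge\varepsilon/D$.

Put $h=2\eta_k$ and $t=h\|g_k\|$. Hölder continuity gives $f(w_k-hg_k)\le f(w_k)-h\|g_k\|^2+M_\nu t^{1+\nu}$. Since $h$ violates (2),
$$M_\nu t^{1+\nu}>\frac{t^2}{2h}+\zeta .$$

If $\zeta=\varepsilon/2$, then $t^{1+\nu}>\varepsilon/(2M_\nu)$ and $h>t^{1-\nu}/(2M_\nu)$. Hence
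$$\eta_k\ge\frac1{4M_\nu}\Big(\frac{\varepsilon}{2M_\nu}\Big)^{\frac{1-\nu}{1+\nu}},$$
and $N\le8\rho_\nu^{2/(1+\nu)}$. For Lipschitz $f$, take $\nu=0$ and $M_0=2G$.

If $\zeta=0$, then $M_\nu t^\nu>\|g_k\|/2$. Hence $\eta_k\ge\frac12(2M_\nu)^{-1/\nu}(\varepsilon/D)^{(1-\nu)/\nu}$, and $N\le2(2\rho_\nu)^{1/\nu}$. ∎

### B.2 The Subgradients of the Hard Function

Set $\mu_{hi}=\ell_{hi}/(4S)$. The parameters satisfy $Q^2\ge J^8$, $\ell_{hi}\ge Q^2\tau_i$ and $\alpha_{hi}\ell_{hi}=Q^2\tau_i/J$. We will use the consequences
$$\alpha_{hi}\mu_{hi}>6\tau_i,\qquad\mu_{hi}\ge\tau_i,\qquad\tau_j>48\tau_{j+1},\qquad cB\ge768,\qquad\frac{32}c\le\frac{\tau_J}{16}.\tag{5}$$

By the sum and maximum rules, every subgradient of $K_\emptyset$ at $z$ arises as follows. For each maximum one chooses a probability vector on the entries attaining it, and for each elementary term one chooses a subgradient.

Let $\theta_v\in[0,1]$ be the product of the probabilities on the path leading to $H_v$. Then $H_v$ enters with coefficient $p_v\theta_v$, and $\sum_\iota\theta_{(v,\omega,\iota)}\le\theta_v$ for each $\omega$. In particular, $\sum p_v\theta_v\le1$ over each level.

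**Lemma B.1.** *Every subgradient of $K_\emptyset$ at $z$ has the form $g^\circ+\lambda n$, where $n\in\partial d(z)$ and $0\le\lambda\le J+1$. For $v$ of level $j$:*

- *the $u_{v,m}$-coordinate of $g^\circ$ is $-\theta_v$;*
- *the $s_v$-coordinate of $g^\circ$ lies in $[-2\theta_v,0]$, and is at most $-\theta_v$ if $s_v(z)<\tau_j$.*

*Consequently $K_\emptyset$ is $2J$-Lipschitz and $\varphi$ is $2B$-Lipschitz.*

*Proof.* By induction from the leaves, the total coefficient of $d$ in $K_v$ lies in $[0,\lambda_j]$. Collect these terms in $\lambda n$.

Apart from $d$, the coordinates of $v$ occur only inside $H_v$. The partial derivative in $u_{v,m}$ is $-p_v\theta_v/W$, and this coordinate has weight $p_v/W$ in the norm.

For a strict descendant $y$ of $v$ at level $i$, the slope of $K_y$ in $s_v$ lies in $[-(J-i)/J,0]$, again by induction from the leaves. So the last term of $H_v$ has slope in $[-1,0]$. Adding the slope of $(\tau_j-s_v)_+$ gives the claim about $s_v$.

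Finally, $\|g^\circ\|^2\le5\sum_vp_v\theta_v^2\le5(J+1)$, and $\sqrt{5(J+1)}+J+1\le2J\le B$ for $J\ge8$. ∎

A vector $n\in\partial d(z)$ has zero clock coordinates, and $\|n\|=1$ if $z\notin\Omega$. Its $u_{v,m}$-coordinate is zero if $|u_{v,m}(z)|<\bar u_{j,m}$. Otherwise that coordinate is zero or has the sign of $u_{v,m}(z)$.

Now fix an Armijo run, extended by zero steps if it is finite. Put $z_k=w_k-g_k$. Standard properties of the Moreau envelope give
$$g_k\in\partial\varphi(z_k),\qquad\|g_k\|\le2B,\qquad\varphi-2B^2\le f\le\varphi .\tag{6}$$

Fix multipliers $\theta_v(k)$ representing $g_k$. The *age* of $v$ is $a_v(k)=\sum_{l<k}\eta_l\theta_v(l)$. We call $v$ *fresh* at $k$ if $a_v(k)=0$. Descendants of a fresh node are fresh.

**Lemma B.2.** *Let $v$ have level $j$.*

1. *We have $0\le s_v(w_{k+1})-s_v(w_k)\le2\eta_k\theta_v(k)$. This increment is at least $\eta_k\theta_v(k)$ if $s_v(z_k)<\tau_j$. Also $0\le s_v(w_k)\le s_v(z_k)\le s_v(w_k)+2$.*
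2. *If $a_v(k)+1<\bar u_{j,m}$, then $|u_{v,m}(z_k)|<\bar u_{j,m}$ and $u_{v,m}(w_{k+1})=a_v(k+1)$.*

*Proof.* Part 1 follows from Lemma B.1.

For part 2, induction on $k$ gives $u_{v,m}(w_k)=a_v(k)\in[0,\bar u_{j,m}-1)$. If $u_{v,m}(z_k)\ge\bar u_{j,m}$, then this coordinate of $g_k$ is at least $-1$. If $u_{v,m}(z_k)\le-\bar u_{j,m}$, then it is at most $0$. Both cases contradict $w_k=z_k+g_k$. So the coordinate is strictly between its walls, and its gradient is $-\theta_v(k)$. ∎

### B.3 Which Obstacles Are Active

Put $\tilde H_v=H_v-\Pi_v$ and $\tilde K_v=K_v-\Pi_v=\max\{\lambda_jd,\tilde H_v\}$. For a child $y=(v,\omega,\iota)$ of level $i=j+1$, define its *score*
$$E_y=\sum_{h\le j}\big(T^{hi}_{\omega\iota_h}-P^{hi}_\omega\big)(s_{v_h})+\tilde K_y .$$
The score differs from the bracket in the definition of $H_v$ by a term that does not depend on $\iota$. So the two have the same maximizers, and
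$$\tilde H_v=\beta_j+(\tau_j-s_v)_++\sum_{i'>j}P^{ji'}(s_v)+\frac1W\sum_m(\bar u_{j,m}-u_{v,m})+\frac1S\sum_\omega\max_\iota E_{(v,\omega,\iota)} .\tag{7}$$
Choosing the cells that contain the clocks shows that, at every point,
$$\max_\iota E_{(v,\omega,\iota)}\ge\lambda_{j+1}d\ge0.\tag{8}$$

**Lemma B.3.** *Let $v$ have level $j$. Suppose that all clocks are nonnegative and that the $u$-coordinates of $v$ and its descendants satisfy the constraints of $\Omega$. Then, with $\lambda_{J+1}=0$,*
$$\beta_j+(\tau_j-s_v)_+\le\tilde H_v\le6\tau_j+\lambda_{j+1}d,\qquad\tilde K_v\le6\tau_j+\lambda_jd .$$

*Proof.* The last three terms of (7) are nonnegative, which gives the lower bound. By (4), the first four terms sum to at most $5\tau_j$. By induction from the leaves, the last term is at most $6\tau_{j+1}+\lambda_{j+1}d\le\tau_j+\lambda_{j+1}d$. ∎

Call a node $v$ of level $j$ *$t$-central at $x$* if both of the following hold:

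- $s_\emptyset(x)+t\le3\tau_0/4$;
- for all $0\le h<i\le j$, writing $v_i=(v_{i-1},\omega,\iota)$, the cell $I^{hi}_{\omega\iota_h}$ contains the interval of radius $\mu_{hi}+t$ around $s_{v_h}(x)$.

If every clock changes by at most $t'\le t$, a $t$-central node remains $(t-t')$-central.

**Lemma B.4.** *Let $y=(y_{i-1},\omega,\iota)$ be a node of level $i\ge1$ that is fresh at $k$.*

1. *If $d(z_k)>6\tau_i$, then $\theta_y(k)=0$.*
2. *If $\operatorname{dist}(s_{y_h}(z_k),I^{hi}_{\omega\iota_h})\ge\mu_{hi}$ for some $h<i$, then $\theta_y(k)=0$.*

*Moreover, for any node $v$:*

3. *If $z_k\in\Omega$ and $v$ is $0$-central at $z_k$, then $\theta_v(k)=1$.*

*Proof.* Since $y$ is fresh, Lemma B.2 shows that Lemma B.3 applies to $y$ at $z_k$.

In case 1, $\tilde H_y\le6\tau_i+(\lambda_i-1)d<\lambda_id$. So $H_y$ does not attain the maximum in $K_y$.

In case 2, (4) and (5) give $E_y\le-\alpha_{hi}\mu_{hi}+6\tau_i+\lambda_id<\lambda_id$. By (8), $y$ does not maximize the score.

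In case 3, $d=0$ and Lemma B.3 applies to every node. It gives $\tilde H_\emptyset\ge\tau_0/8>0$ and $\tilde H_{v_i}\ge\tau_i>0$ for $i\ge1$. Each $v_i$ with $i\ge1$ has score $\tilde K_{v_i}>0$. Each of its siblings with the same shift has score at most $-\alpha_{hi}\mu_{hi}+6\tau_i<0$ for some $h$. So every maximum on the path to $H_v$ is attained only by the entry on that path. ∎

### B.4 What the Armijo Condition Implies

Call an index $k$ *free* if $z_k\in\Omega$, and a *wall index* otherwise. Let $V_k=f(w_k)-K_\emptyset(w_k)+2B^2$. By (6),
$$0\le B\,d(w_k)\le V_k\le B\,d(z_k)+4B^2.\tag{9}$$
The next lemma is the only place where we use the Armijo condition.

**Lemma B.5.**

1. *If $k$ is free, then $V_{k+1}\le4B^2+J^2\eta_k/c$.*
2. *A string of consecutive wall indices starting at $l$ has duration at most $8V_l/(cB^2)$.*
3. *The string of wall indices directly after a free index $k$ has duration at most $\eta_k+32/c$.*

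*Proof.* Since $K_\emptyset$ is $2J$-Lipschitz, the Armijo condition gives
$$V_{k+1}\le V_k+\eta_k\big(2J\|g_k\|-c\|g_k\|^2\big).$$
The bracket is at most $J^2/c$. Together with (9), this proves part 1.

At a wall index, $\|g_k\|\ge B-2J\ge B/2\ge4J/c$. So the bracket is at most $-c\|g_k\|^2/2\le-cB^2/8$. Since $V\ge0$, part 2 follows.

Part 3 combines parts 1 and 2 with $8J^2\le c^2B^2$. ∎

### B.5 The Recursion

A *trap of level $j$* is a pair $(k_0,\mathcal A)$ such that:

- $k_0$ is a free index;
- $\mathcal A$ is a set of level-$j$ nodes of total weight at least $(1-J/S)^j$;
- every $v\in\mathcal A$ is $(2\tau_j/3)$-central at $w_{k_0}$ and has $a_v(k_0)\le\tau_j/8$.

Since $S=2J^2$, the weight of $\mathcal A$ is at least $1/2$. Let $N_j=q^{\max\{0,\,J-r-j\}}$.

**Lemma B.6.** *If $(k_0,\mathcal A)$ is a trap of level $j$, then the $N_j$ steps starting at $k_0$ have duration at most $\tau_j/4$.*

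*Proof.* We use downward induction on $j$. Write $t_k=\sum_{k_0\le l<k}\eta_l$.

**Step 1: free steps are short.** Let $k\ge k_0$ be free with $t_k\le\tau_j/4$. We claim that
$$\theta_v(k)=1\quad(v\in\mathcal A),\qquad\eta_k\le5\tau_j/W.\tag{10}$$

Between $w_{k_0}$ and $z_k$, each clock changes by at most $\tau_j/2+2\le2\tau_j/3$. So Lemma B.4(3) gives $\theta_v(k)=1$.

Each $v\in\mathcal A$ has $a_v(k)\le3\tau_j/8$. Take the least $m$ with $\bar u_{j,m}>a_v(k)+1$. Then $\bar u_{j,m}\le a_v(k)+2\tau_j/W$, while Lemma B.2 gives $u_{v,m}(w_{k+1})=a_v(k)+\eta_k$. These coordinates, one for each $v\in\mathcal A$, have total weight at least $1/(2W)$. By (9) and Lemma B.5(1),
$$\frac{B}{\sqrt{2W}}\Big(\eta_k-\frac{2\tau_j}W\Big)\le B\,d(w_{k+1})\le4B^2+\frac{J^2\eta_k}c .$$
Since $\sqrt{2W}J^2/(cB)<1/2$, we get $\eta_k\le4\tau_j/W+8\sqrt{2W}B\le5\tau_j/W$. This proves (10).

If $j\ge J-r$, then $N_j=1$ and (10) proves the lemma. Assume from now on that $j<J-r$.

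**Step 2: the scale of a step.** Let $k\ge k_0$ be free with $t_k\le\tau_j/8$. Let $i$ be the least level in $(j,J]$ with $3\ell_{ji}\le\eta_k$. If there is none, set $i=J$ and call the step *tiny*.

If the step is not tiny, (10) gives $Q^{i-j-1}=\tau_j/\ell_{ji}\ge3W/5>Q^{r-1}$. In both cases, therefore,
$$i\ge j+r+1,\qquad\eta_k\le3Q\ell_{ji},\qquad7Q\ell_{ji}=7\tau_jQ^{2-(i-j)}\le\tau_j/8.\tag{11}$$

Let $k'$ be the next free index after $k$, or $\infty$ if there is none. By Lemma B.5(3), the steps in $[k,k')$ have duration at most $2\eta_k+32/c\le7Q\ell_{ji}$. Hence $t_{k'}\le\tau_j/4$.

**Step 3: if the step is not tiny and $k'<\infty$, there is a trap of level $i$ at $k'$.**

*Centrality.* The nodes of $\mathcal A$ are $(\tau_j/6)$-central at $w_{k'}$, and hence $\tau_i$-central. Consider any $\tau_i$-central node of level $i'-1$, where $j<i'\le i$.

For fixed $h<i'$, the breakpoints of all shifts for the pair $(h,i')$ are distinct multiples of $4\mu_{hi'}$. So at most one shift has a breakpoint at distance less than $2\mu_{hi'}$ from the clock of the node's level-$h$ ancestor. Over all $h$, this excludes at most $J$ shifts. Each remaining shift gives a $\tau_i$-central child, because $\mu_{hi'}\ge\tau_i$.

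Repeating this down to level $i$ gives a set $\mathcal A'$ of $\tau_i$-central descendants of $\mathcal A$. Its weight is at least $(1-J/S)^i$.

*Freshness.* Let $y=(y_{i-1},\omega,\iota)\in\mathcal A'$. Put $v=y_j\in\mathcal A$, $\ell=\ell_{ji}$ and $s'=s_v(w_{k'})$. Lemma B.2 gives $s'\le2a_v(k')\le3\tau_j/4$, and so $s_v(z_k)<\tau_j$. With (10), it then gives $s'\ge s_v(w_k)+3\ell$.

The cell $I^{ji}_{\omega\iota_j}$ contains $s'\in[3\ell,\tau_j]$, so it lies in $[s'-\ell,\infty)$. For every $l\le k$,
$$s_v(z_l)\le s_v(w_k)+2\le s'-2\ell .$$
Lemma B.4(2), applied for $l=0,\dots,k$ in turn, shows that $y$ is fresh at $k+1$.

*Age.* Let $k''\in[k+1,k']$ be the first index after $k$ with $d(z_{k''})\le6\tau_i$. By Lemma B.4(1), $y$ is still fresh at $k''$. All indices in $[k'',k')$ are wall indices. By (9), Lemma B.5(2) and (5),
$$a_y(k')\le\frac{8(6B\tau_i+4B^2)}{cB^2}\le\frac{\tau_i}8 .$$
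So $(k',\mathcal A')$ is a trap of level $i$.

**Step 4: counting.** To the index $k$ of Step 2 we attach a *block* of consecutive steps.

- If the step is tiny or $k'=\infty$, the block is $[k,k')$.
- Otherwise the block runs from $k$ up to, but not including, the first free index that is at least $k'+N_i$. It is infinite if there is no such index.

In the second case, the $N_i$ steps from $k'$ have duration at most $\tau_i/4$, by Step 3 and induction. The wall steps after them have duration at most $\tau_i/4+32/c$, by Lemma B.5(3). So every block has duration at most
$$2\eta_k+\tau_i\le7Q\ell_{ji}\le\tau_j/8 .$$

A finite block contains at least $N_i\ge N_jq^{-(i-j)}$ steps. For a tiny step this holds because $N_J=1$. By (11) and $(q/Q)^{r+1}=Q^{-3}$, its duration per step is at most
$$\frac{7\tau_jQ^2}{N_j}\Big(\frac qQ\Big)^{i-j}\le\frac{7\tau_j}{QN_j}\le\frac{\tau_j}{8N_j}.$$

Form blocks one after another, starting at $k_0$. As long as the completed blocks contain fewer than $N_j$ steps, their total duration is at most $\tau_j/8$, so the next block is defined. The block containing the $N_j$-th step adds at most $\tau_j/8$. ∎

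### B.6 Proof of Proposition 3.1, Theorem 2.3 and Corollary 2.4

*Proof of Proposition 3.1.* Let $w^*$ have $s_\emptyset=\tau_0$, $u_{\emptyset,m}=\bar u_{0,m}$ for all $m$, and all other coordinates zero. By (7) and Lemma B.3, $H_\emptyset(w^*)\le-\tau_0/8+6\tau_1<0$. So $\varphi(w^*)=0$. Since $\varphi\ge0$, the point $w^*$ minimizes $f$ and $f^*=0$. We may take $D=\sqrt2\,\tau_0$, $G=2B$ and $L=1$, which gives the two stated ratios.

All nodes are fresh at $k=0$, so $z_0\in\Omega$ by Lemma B.2. Thus $(0,\{\emptyset\})$ is a trap of level $0$. Lemmas B.6 and B.2 give $s_\emptyset(w_k)\le\tau_0/2$ for all $k\le N_0=J^{(r-2)(J-r)}$.

For such $k$, let $x$ be the projection of $w_k$ onto $\Omega$. It has the same clocks as $w_k$. Since $K_\emptyset$ is $2J$-Lipschitz and $B\ge2J$, Lemma B.3 gives
$$\varphi(w_k)\ge K_\emptyset(x)\ge-\tau_0/8+\tau_0/2 .$$
Hence $f(w_k)\ge3\tau_0/8-2B^2>\varepsilon$. ∎

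*Proof of Theorem 2.3.* For part 1, choose $r$ with $\frac{r-2}{2(r+1)}>\gamma$. Let $\kappa_J$ be the bound on $LD^2/\varepsilon$ in Proposition 3.1, and take the largest $J$ with $\kappa_J\le\kappa$. As $J\to\infty$,
$$\frac{\log N_0}{\log\kappa_{J+1}}\to\frac{r-2}{2(r+1)} .$$
So $N_0\ge\kappa^\gamma$ for large $\kappa$. Also $36/c\le J\le\log\kappa$ for large $\kappa$, so $C=3+r(r+1)/2$ works.

For part 2, take $r=3$ and $J=\lfloor(c\chi/36)^{1/8}\rfloor$. Then $GD/\varepsilon\le\chi$, and $\log N_0=(J-3)\log J\ge\chi^{1/8}$ for large $\chi$. ∎

*Proof of Corollary 2.4.* Choose $\gamma\in(a\nu,1/2)$ and apply Theorem 2.3(1) with $\kappa=\rho^{a/\gamma}$. By (1), $\rho_\nu\le\rho^{a\nu/\gamma}\operatorname{polylog}\rho\le\rho$ for large $\rho$. ∎

### B.7 Proof of Theorem 2.5

**The instance.** Let $T\ge16$ be a multiple of $4$, and let $A=3000/b$. Fix a $C^2$ function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$ and satisfies $|\psi'|\le2$.

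The variables are $s\in\mathbb R$ and $y=(y_i)$, indexed by the integers $T/2+2\le i\le T$. Let $\delta(y)$ be the distance from $y$ to the cube $\{\|y\|_\infty\le1\}$. Define
$$f(s,y)=P(s)+E(s,y)+U(\delta(y)),\qquad E(s,y)=-\frac1{64}\sum_i\psi(s-i)\tanh y_i .$$
Here $P(s)=s^2/(2T)$ for $|s|\le2T$, and $U(\delta)=\delta^2/2$ for $\delta\le A$. Both are continued affinely as $C^1$ functions. Take $w_0=(T,0)$, $w^*=0$ and $\varepsilon=T/4$.

At most four terms of $E$ are nonzero at any point. Hence $|E|\le1/16$, $|\partial_sE|\le1/8$ and $\|\nabla_yE\|\le1/32$. The Hessian of $E$ is bounded by an absolute constant. So $f$ is $2A$-Lipschitz and $L_0$-smooth for an absolute $L_0$.

The term $E$ vanishes unless $s\in[T/2,2T]$. Thus $P+E\ge0$ and $f^*=f(0)=0$. For $s\in[T/2,2T]$,
$$\big(sP'(s)-P(s)\big)+s\,\partial_sE+\big(\langle\nabla_yE,y\rangle-E\big)\ge\frac s4-\frac s8-\frac1{16}\ge0 .$$
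The functions $P$ and $U\circ\delta$ are convex and vanish at $0$. So $f$ is star-convex.

**Long steps leave the cube.** Suppose a run satisfies (3) and solves the instance at iteration $N$. Since $f>\varepsilon$ whenever $s\ge3T/4$, there is a first index $K\le N$ with $s_K<3T/4$.

For $k<K$ we have $s_k\in[3T/4,T]$ and $\partial_sf(w_k)\in[5/8,9/8]$. So the first $K$ steps have duration at least $2T/9$.

Fix $k<K$, and choose $i$ with $|s_k-i|\le1$. The earlier steps with $\psi(s_l-i)\ne0$ moved $s$ by at most $3$ in total, so their duration is less than $5$. While $y_i\in[-1,1]$, it changes only on those steps, and it increases at rate at most $1/64$. Hence $y_i\in[0,5/64]$ at $w_k$.

Step $k$ therefore increases $y_i$ by at least $\eta_k/128$. Writing $\delta_k$ for the value of $\delta$ at $w_k$, we obtain
$$\delta_{k+1}\ge\eta_k/128-1.\tag{12}$$

**Counting.** Call step $k$ *far* if $\delta_k\ge A$. Call a step $k<K$ *long* if it is not far and $\eta_k\ge256(A+1)$. By (3), $\sum_k\eta_k\|g_k\|^2\le T/(2b)$.

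On a far step, $\|g_k\|\ge A/2$. So the far steps have duration at most $2T/(bA^2)$.

Let $Z_k=A(\delta_k-A)_+$. Then $Z_0=0$ and $Z_N\le f(w_N)\le T/4$. Only far steps can decrease $Z$, each by at most $A\eta_k\|g_k\|\le2\eta_k\|g_k\|^2$. By (12), a long step increases $Z$ by at least $A\eta_k/256$. So the long steps have duration at most
$$\frac{256}A\Big(\frac T4+\frac Tb\Big)\le\frac{320\,T}{bA}.$$

Together, far and long steps have duration at most $322T/3000<T/9$. The other steps before $K$ have duration more than $T/9$, and each is shorter than $256(A+1)$. Therefore
$$N\ge\frac{bT}{7\cdot10^6}.$$

With $D=T$ we have $LD^2/\varepsilon\le4L_0T$ and $GD/\varepsilon\le24000/b$. Taking the largest admissible $T$ with $4L_0T\le\kappa$ proves the first claim. For fixed $b$, (1) gives $\rho_\nu=O(\kappa^\nu)$, which proves the second. ∎
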